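\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\m}{\mathfrak{m}}
\newcommand{\full}{\mathfrak{m}_{\mathrm{full}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{A certified mode jumping approach for Bayesian model selection with bounded Occam factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic search over the subsets of $p$ covariates can appear to have converged while it misses the dominant mode of the posterior. We show how to exclude this when adding a covariate lowers the posterior probability of a model by at most a known factor $\Lambda$. For BIC weights and a Bernoulli model prior this holds on every data set, with $\Lambda$ of order $\sqrt n$. We construct a mode jumping chain whose spectral gap is at least an inverse polynomial in $p$ and $\log(1+\Lambda)$, whatever the number and depth of the modes. The difficulty of the data enters only the duration of a jump, through an explicit index $\kappa$. This yields a stopping rule for the inclusion probabilities that has a prescribed error probability and uses $\kappa$ times polynomially many model fits. Only polynomially many of these fits must be exact. The factor $\kappa$ is necessary at every likelihood that factorises over the covariates, for any procedure that sees only model fits and is valid throughout the class. For well specified generalised linear models on tall data, under separation and leverage conditions that allow exact collinearity, $\kappa$ is at most $K^{O(1)}e^{O(p/\log n)}$ with any fixed confidence, where $K$ is the number of minimal true models. For an orthogonal Gaussian design without signal, $\log\kappa$ is asymptotically $p/(e\log n)$.
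\end{abstract}

\noindent\textbf{Keywords:} Bayesian model selection $\cdot$ Mode jumping $\cdot$ Spectral gap $\cdot$ Stopping rules $\cdot$ Tall data

\section{Introduction}

Bayesian model selection and model averaging rest on the marginal likelihoods $p(\y|\m)$ of the candidate models $\m\in\mathcal M$. Together with a model prior, they determine the posterior
\begin{equation}\label{eq:post}
\pi(\m)=\frac{p(\y|\m)p(\m)}{\sum_{\m'\in\mathcal M}p(\y|\m')p(\m')}.
\end{equation}
In variable selection the denominator has $2^p$ terms. Each term requires a model to be fitted, which is expensive when the number $n$ of observations is large. One therefore fits a small part of $\mathcal M$, chosen by Markov chain Monte Carlo (MCMC), and must decide when this part is enough.

\citet{lachmann} reduce the cost of a fit by stochastic gradient optimisation, and explore $\mathcal M$ with the mode jumping sampler (MJMCMC) of \citet{tjelmeland} and \citet{hubin}. They prove consistency by using that every model is eventually visited infinitely often. They also observe slow convergence, and they ask for rates and for the consequences for the median probability model. Behind these requests is a basic question: after how many fits can a search of a multimodal posterior be trusted?

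Existing theory answers this under assumptions about the unexplored part of the posterior. The rapid mixing results of \citet{yang} and \citet{zhou} use conditions on the design and the signal that make the posterior essentially unimodal. Results for tempering assume that the modes keep their mass at high temperatures \citep{woodard}, or that they are translates of one distribution \citep{ge}. For general chains, deciding whether convergence has occurred is computationally hard \citep{bhatnagar}. Branch and bound \citep{furnival} gives a certificate, but it concerns the best models and not the sum in \eqref{eq:post}. In approximate counting, the method of \citet{karp} needs the list of modes as input, and recent algorithms for hard families aim at worst case exponential bounds \citep{clinch}.

We use a single property that is known before the search begins: adding a covariate lowers $\pi$ by at most a factor $\Lambda$. Under this condition we prove the following results, in which ``polynomial'' refers to $p$ and $\log(1+\Lambda)$.
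\begin{enumerate}
\item A mode jumping chain with target $\pi$ has an inverse polynomial spectral gap on every data set (Theorem~\ref{thm:gap}). After one scalar has been tuned, a jump takes on average a polynomial multiple of $\kappa$ fits. The index $\kappa$, defined in \eqref{eq:kappa}, acts as an effective number of modes.
\item The tuning and the stopping can be done without knowing $\kappa$ (Theorem~\ref{thm:cert}). With probability $1-\delta$, the procedure returns all inclusion probabilities to within $\varepsilon$. All but polynomially many fits may come from an unconverged optimiser with a bounded error.
\item Whenever the likelihood factorises over the covariates, every procedure that sees only model fits and is valid under the same condition needs of the order of $\kappa$ fits (Theorem~\ref{thm:lower}). Our procedure is thus optimal up to a polynomial factor at each such instance.
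\item For tall data from a generalised linear model (GLM) with $K$ minimal true models, $\kappa\le K^{O(1)}e^{O(p/\log n)}$ with any fixed confidence, under separation and leverage conditions (Theorem~\ref{thm:glm}).
\end{enumerate}
We know of no earlier sampler for variable selection whose mixing guarantee needs no assumption about the posterior beyond this condition and whose cost adapts to the instance in this way.

Section~\ref{sec:model} describes the models and the condition. Section~\ref{sec:main} contains the sampler, the stopping rule and the lower bound. Section~\ref{sec:examples} evaluates $\kappa$ in examples, and Section~\ref{sec:discussion} discusses the results. Limitations and one deferred proof are in Appendix~\ref{app}.

\section{Model selection with bounded Occam factors}\label{sec:model}

We first state the condition and check it for the usual marginal likelihoods. We then introduce the path of distributions along which the sampler moves.

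\subsection{The model}

A model is a set $\m\subseteq\full=\{1,\dots,p\}$. In a GLM its linear predictor is $\eta_i=\beta_0+\sum_{j\in\m}\beta_jx_{ij}$. The inclusion probability of covariate $j$ is $\pi(j\in\m)$. We also write $\pi$ for \eqref{eq:post} when the marginal likelihood is replaced by an approximation.

\begin{condition}\label{cond:occam}
There is a known $\Lambda\ge1$ such that $\pi(\m\cup\{j\})\ge\pi(\m)/\Lambda$ for all $\m$ and $j$.
\end{condition}

\begin{proposition}\label{prop:occam}
Let the covariates be included independently with prior probability $q\le1/2$. Then Condition~\ref{cond:occam} holds with $\Lambda=\Lambda_0(1-q)/q$ in the following cases.
\begin{enumerate}
\item[(a)] The BIC form of the Laplace approximation, for any nested family with a bounded likelihood, with $\Lambda_0=\sqrt n$.
\item[(b)] The exact marginal likelihood of a full rank linear regression under Zellner's $g$-prior, with $\Lambda_0=\sqrt{1+g}$.
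\item[(c)] The exact marginal likelihood of a logistic regression with independent $N(0,v)$ priors on the included coefficients and a common proper prior on the intercept, with $\Lambda_0=(1+\frac v4\max_j\sum_ix_{ij}^2)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), the weight is $n^{-|\m|/2}$ times the supremum of the likelihood over the model, and this supremum is nondecreasing in $\m$. In (b), it is $(1+g)^{-|\m|/2}$ times an increasing function of the coefficient of determination. In (c), changing $\beta_j$ from $0$ to $u$ changes the log-likelihood by at least $ud-u^2\sum_ix_{ij}^2/8$, where $d$ is the partial derivative at $\beta_j=0$. Exponentiating, integrating over $u\sim N(0,v)$ and using $\cosh(ud)\ge1$ gives a factor of at least $1/\Lambda_0$.
\end{proof}

Put $\lambda=\log(1+\Lambda)\ge\log2$, and let $L(\m)$ be a fixed positive multiple of $\Lambda^{|\m|}p(\y|\m)p(\m)$. Condition~\ref{cond:occam} says that $L$ is nondecreasing under inclusion. For BIC we take $L$ to be the maximised likelihood. A \emph{fit} is one evaluation of $L$.

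\subsection{Tempering the likelihood and the penalty together}

For $0\le t\le1$, let $P_t$ be the distribution under which each covariate is included independently with probability $e^{-\lambda t}$. With $0^0=1$, define
\begin{equation}\label{eq:kappa}
Z(t)=\sum_{\m}P_t(\m)L(\m)^t,\qquad Z=Z(1),\qquad \kappa=\max_{0\le t\le1}\frac{Z(t)}{Z^t}.
\end{equation}
Then $\pi(\m)=P_1(\m)L(\m)/Z$, and $Z$ is a known multiple of the denominator of \eqref{eq:post}. The index $\kappa$ does not depend on the scale of $L$. By monotonicity,
\begin{equation}\label{eq:Zbounds}
e^{-\lambda|\m|}L(\m)\le Z\le L(\full)\qquad\text{for every }\m.
\end{equation}

Ordinary tempering ends in the uniform distribution on $2^p$ models. The path $P_t(\m)L(\m)^t$ instead ends in a point mass at the full model. It is suggested by the inequality $Z(t)\ge Z^t$, a form of the closure theorem for coherent systems in reliability theory \citep{block}.

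\section{Certified mode jumping}\label{sec:main}

\subsection{The sampler}

Let $S=\lceil p\lambda\rceil+1$, $t_s=s/S$ and $r=e^{-\lambda/S}$. The \emph{deletion process} starts from $M_0=\full$ and forms $M_{s+1}$ by keeping each member of $M_s$ independently with probability $r$. Thus $M_s$ has law $P_{t_s}$. Given $M_s$, each absent covariate belongs to $M_{s-1}$ independently with probability
\[
b_s=\frac{r^{s-1}(1-r)}{1-r^s}.
\]

At level $s$ we allow an approximation $L_s$ of $L$. An optimiser that is stopped early underestimates the maximised likelihood, so we take the error to be one-sided.

\begin{condition}\label{cond:fits}
The functions $L_1,\dots,L_S$ are fixed during the run, $L_S=L$, and $e^{-\Delta/t_s}L\le L_s\le L$ for a known $\Delta\ge0$.
\end{condition}

Exact fits correspond to $\Delta=0$. For a tuning constant $\zeta>0$, put $g_0=1$ and $g_s=(L_s/\zeta)^{t_s}$ for $s\ge1$.

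\begin{algorithm}[ht]
\SetAlgoLined
Given the state $(s,\m)$, choose $s'=s+1$ or $s'=s-1$ with equal probability.\\
If $s'\notin\{0,\dots,S\}$, stay at $(s,\m)$ and end the step.\\
If $s'=s+1$, form $\m'$ by keeping each covariate of $\m$ independently with probability $r$.\\
If $s'=s-1$, form $\m'$ by adding each absent covariate independently with probability $b_s$.\\
Move to $(s',\m')$ with probability $\min\{1,g_{s'}(\m')/g_s(\m)\}$, and otherwise stay.
\caption{One step of the sampler.}\label{alg:step}
\end{algorithm}

Algorithm~\ref{alg:step} needs at most one new fit per step. It is reversible and irreducible on the support of the measure $\mu(s,\m)=P_{t_s}(\m)g_s(\m)$. The \emph{forward edge} $\mathsf e$ from $(s,\m)$ to $(s+1,\m')$ has conductance
\begin{equation}\label{eq:cond}
c(\mathsf e)=\tfrac12\,\PP(M_s=\m,M_{s+1}=\m')\min\{g_s(\m),g_{s+1}(\m')\}.
\end{equation}
The Dirichlet form is $\mathcal D(f)=\sum_{\mathsf e}c(\mathsf e)(\nabla_{\mathsf e}f)^2$, where $\nabla_{\mathsf e}f$ is the increment of $f$ along $\mathsf e$.

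Level $0$ consists of the \emph{root} $o=(0,\full)$, with $\mu(o)=1$. On the \emph{cold level} $S$ we have $\mu(S,\m)=(Z/\zeta)\pi(\m)$. The \emph{mode jumping chain} records the models at successive visits to the cold level. Between two visits it may add many covariates and eliminate many others. A \emph{tour} starts at the root and ends at the first later time at which the sampler is at the root.

The construction is a form of simulated tempering, and regeneration at the hottest level is due to \citet{geyer}. Deletion processes are used for network reliability by \citet{elperin}, and related moves appear in the field dynamics of \citet{chen}.

\subsection{Every set of models is accessible from the root}

Our first lemma is a strong data processing inequality. It is a product measure relative of the entropic Kruskal--Katona theorem of \citet{chao}, and the tensorisation step is standard \citep{raginsky}.

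\begin{lemma}\label{lem:sdpi}
Let $0<u\le v$. Let $X$ be a random binary vector with an arbitrary law. Obtain $Y$ by changing each zero of $X$ into a one, independently with probability $(e^{-u}-e^{-v})/(1-e^{-v})$. Let $Q_a$ denote the law of independent Bernoulli$(e^{-a})$ coordinates. Then
\[
\KL(Y\,\|\,Q_u)\le\frac uv\,\KL(X\,\|\,Q_v).
\]
\end{lemma}

\begin{proof}
Consider one coordinate, and write $\PP(X=0)=\rho(1-e^{-v})$. Then $\PP(Y=0)=\rho(1-e^{-u})$. If $\rho=0$, the two divergences are $u$ and $v$. Otherwise put $c=1-\rho$ and $y=\rho e^{-u}$. The divergence of $Y$ is
\[
F(u)=(c+y)\{u+\log(c+y)\}+(\rho-y)\log\rho .
\]
For $0<u<v$ we have $c+y>0$ and
\[
F'(u)=c-y\log\Big(1+\frac cy\Big),\qquad F''(u)=y\Big\{\log\Big(1+\frac cy\Big)-\frac c{c+y}\Big\}\ge0 .
\]
Since $F(0)=0$, convexity gives $F(u)\le(u/v)F(v)$.

For vectors, the chain rule writes $\KL(Y\|Q_u)$ as the sum over $j$ of the mean divergence of $Y_j$ given $Y_{<j}$. By convexity, conditioning also on $X_{<j}$ can only increase each term. Given $X_{<j}$, the variable $Y_j$ is independent of $Y_{<j}$. We may therefore apply the one-dimensional bound conditionally on $X_{<j}$, and the chain rule for $X$ finishes the proof.
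\end{proof}

Let $\mathcal B$ be any set of models with $Z_{\mathcal B}=\sum_{\m\in\mathcal B}P_1(\m)L(\m)>0$. Define
\[
H_s(\m)=\E\big[L(M_S)\ind(M_S\in\mathcal B)\mid M_s=\m\big],
\]
and let $\nu$ be the law of the deletion process reweighted by $H_S(M_S)/Z_{\mathcal B}$. Under $\nu$ the process is Markov and ends in $\mathcal B$, and its conditional law given $M_S$ is unchanged.

The next lemma is the main step. It finds an inverse polynomial share of these paths that is not too concentrated at \emph{any} level. Following the entropy along a conditioned process is an idea familiar from stochastic proofs of functional inequalities \citep{lehec}.

\begin{lemma}\label{lem:paths}
Under Condition~\ref{cond:occam}, the event
\begin{equation}\label{eq:good}
H_s(M_s)\le e\,L(M_s)^{t_s}Z_{\mathcal B}^{1-t_s}\qquad\text{for all }s=0,\dots,S
\end{equation}
has $\nu$-probability at least $1/\{8S\log^2(3S)\}$.
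\end{lemma}

\begin{proof}
For $s\le S-1$, let $U_s=\E_\nu[\log L(M_S)\mid M_s]$. Let $D_s$ be the divergence of the conditional law of $M_S$ given $M_s$ under $\nu$ from that under $\PP$. Then $D_s=U_s-\log H_s(M_s)$. Put
\[
W_s=U_s-\frac{D_s}{1-t_s},\qquad\text{so that } W_0=\log Z_{\mathcal B}.
\]

We claim that $W_0,\dots,W_{S-1}$ is a supermartingale under $\nu$. The process $U_s$ is a martingale. Fix $s\le S-2$ and condition on $M_s$. The law of $M_{s+1}$ given $M_s$ and $M_S$ is the same under $\nu$ and $\PP$. Hence the chain rule gives
\[
D_s=d_s+\E_\nu[D_{s+1}\mid M_s],
\]
where $d_s$ is the divergence between the two conditional laws of $M_{s+1}$ given $M_s$. Apply Lemma~\ref{lem:sdpi} to the coordinates in $M_s$, with $X=M_S$, $Y=M_{s+1}$, $u=\lambda/S$ and $v=\lambda(1-t_s)$. It gives $d_s\le D_s/(S-s)$. Thus $D_s/(S-s)$ is a submartingale, and the claim follows.

Since $M_S\subseteq M_s$, monotonicity gives $U_s\le\log L(M_s)$. Therefore
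\[
\log H_s(M_s)=t_sU_s+(1-t_s)W_s\le t_s\log L(M_s)+(1-t_s)W_s .
\]
The case $s=S$ of \eqref{eq:good} is automatic. So \eqref{eq:good} holds on the event $\mathcal G=\{\max_{s\le S-1}W_s\le W_0+1\}$.

Write $w=\nu(\mathcal G)$. Stop $W$ when it first exceeds $W_0+1$, or at time $S-1$ if it never does. Optional stopping yields
\begin{equation}\label{eq:stop}
1-w\le\E_\nu[(W_0-W_{S-1})\ind_{\mathcal G}].
\end{equation}
To bound the right side, let $\ell=\log(3S)$, $\Xi=\log\{Z_{\mathcal B}/L(M_S)\}$ and $N=|M_{S-1}\setminus M_S|$. We have $r^p\ge1/e$ and $1-r\ge\lambda/(2S)\ge1/(3S)$. The last transition thus has $\PP$-probability at least $e^{-1-\ell N}$, and
\[
D_{S-1}\le1+\ell\,\E_\nu[N\mid M_{S-1}].
\]
As $\mathcal G$ is determined by $M_0,\dots,M_{S-1}$, inequality \eqref{eq:stop} becomes
\[
1-w\le\E_\nu[(\Xi+S+S\ell N)\ind_{\mathcal G}].
\]

The definition of $\nu$ gives $\E_\nu e^{\Xi}\le1$. Given $M_S$, the variable $N$ is binomial with at most $p$ trials and success probability $b_S=(e^{\lambda/S}-1)/(e^\lambda-1)\le1/S$. Hence $\E_\nu e^N\le\exp\{(e-1)/\log2\}\le13$. Use the inequality $x\le a+e^{x-a-1}$, with $a=1$ for $\Xi$ and $a=3\ell$ for $N$. Since $S\ge2$, we obtain
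\[
1-w\le(1+S+3S\ell^2)w+e^{-2}+\frac{13\ell}{27eS^2}\le(4S\ell^2-1)w+\frac12 .
\]
This gives $w\ge1/(8S\ell^2)$.
\end{proof}

We now turn these paths into a flow, as in the method of \citet{sinclair}. Define
\begin{equation}\label{eq:tau}
\tau=120\,e^{\Delta}S^2\log^2(3S).
\end{equation}

\begin{lemma}\label{lem:poincare}
Let Conditions~\ref{cond:occam} and~\ref{cond:fits} hold, and let $\zeta\ge Z$. Then every function $f$ of the state satisfies
\[
\sum_{\m}\mu(S,\m)\{f(S,\m)-f(o)\}^2\le\tau\,\mathcal D(f).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a set of states that does not contain $o$, and let $\mathcal B=\{\m:(S,\m)\in\mathcal A\}$. Write $c(\partial\mathcal A)$ for the total conductance of the forward edges that enter $\mathcal A$. We first show that
\begin{equation}\label{eq:cut}
\sum_{\m\in\mathcal B}\mu(S,\m)=\frac{Z_{\mathcal B}}{\zeta}\le\frac\tau S\,c(\partial\mathcal A).
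\end{equation}
We may assume $Z_{\mathcal B}>0$. Put $G_s=(L/\zeta)^{t_s}$, and consider a forward edge $\mathsf e$ from $(s,\m)$ to $(s+1,\m')$. By \eqref{eq:Zbounds}, $L(\m)\le L(\full)\le e^S\zeta$. Hence $G_{s+1}(\m')\le G_{s+1}(\m)\le eG_s(\m)$, and Condition~\ref{cond:fits} gives
\begin{equation}\label{eq:compare}
G_{s+1}(\m')\le e^{1+\Delta}\min\{g_s(\m),g_{s+1}(\m')\}.
\end{equation}
The $\nu$-probability of using $\mathsf e$ is $\PP(M_s=\m,M_{s+1}=\m')H_{s+1}(\m')/Z_{\mathcal B}$. If some path satisfying \eqref{eq:good} uses $\mathsf e$, then
\[
H_{s+1}(\m')/\zeta\le e\,G_{s+1}(\m')(Z_{\mathcal B}/\zeta)^{1-t_{s+1}}\le e\,G_{s+1}(\m').
\]
Combining this with \eqref{eq:cond} and \eqref{eq:compare}, we find
\[
\frac{Z_{\mathcal B}}\zeta\,\nu\big(\text{\eqref{eq:good} holds and $\mathsf e$ is used}\big)\le2e^{2+\Delta}c(\mathsf e).
\]
Under $\nu$, every path starts outside $\mathcal A$ and ends in it. Summing over the edges that enter $\mathcal A$ and applying Lemma~\ref{lem:paths} proves \eqref{eq:cut}, because $16e^2<120$.

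Give each forward edge the capacity $\tau c(\mathsf e)/S$, and join each cold state $(S,\m)$ to a sink with capacity $\mu(S,\m)$. By \eqref{eq:cut}, every cut between $o$ and the sink has capacity at least $Z/\zeta$. The max-flow min-cut theorem provides a flow that saturates all edges into the sink. Decompose it into paths, each of which has exactly $S$ forward edges. On a path ending in $(S,\m)$, the Cauchy--Schwarz inequality gives $\{f(S,\m)-f(o)\}^2\le S\sum_{\mathsf e}(\nabla_{\mathsf e}f)^2$. Summing with the path weights proves the lemma.
\end{proof}

\subsection{The spectral gap and the stopping rule}

For $\varphi:\mathcal M\to[0,1]$, let $V(\varphi)$ be the sum of $\varphi(\m)$ over the visits of one tour to the cold level. Let $\pi(\varphi)$ be the posterior mean of $\varphi$.

\begin{theorem}\label{thm:gap}
Let Conditions~\ref{cond:occam} and~\ref{cond:fits} hold, and let $\zeta\ge Z$.
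\begin{enumerate}
\item[(a)] The mode jumping chain is reversible with respect to $\pi$, and all its nontrivial eigenvalues lie in $[0,1-1/\tau]$. In stationarity, one transition takes on average at most $(S+1)\kappa\zeta/Z$ fits.
\item[(b)] For every $\varphi:\mathcal M\to[0,1]$,
\[
\E V(\varphi)=\frac Z\zeta\,\pi(\varphi),\qquad \E V(\varphi)^2\le2\tau\,\frac Z\zeta .
\]
\item[(c)] A tour takes on average at most $(S+1)\kappa$ fits, and on average at most $e/2$ fits at the cold level.
\end{enumerate}
\end{theorem}

\begin{proof}
We use three standard facts about a finite irreducible reversible chain \citep{aldous}. The mean number of visits to a state $x$ in a tour is $\mu(x)/\mu(o)$. The stationary mean return time to a set is the total mass divided by the mass of that set. The chain watched on a set is reversible for the restriction of $\mu$, and its Dirichlet form at $f$ is $\mathcal D$ evaluated at the harmonic extension of $f$.

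The total mass of $\mu$ is at most $\sum_sZ(t_s)/\zeta^{t_s}\le(S+1)\kappa$, and the cold level has mass $Z/\zeta$. This gives the cost in (a), the mean in (b) and the first bound in (c).

A variance is at most the mean squared deviation from any constant. Lemma~\ref{lem:poincare}, applied to harmonic extensions, therefore shows that the watched chain has spectral gap at least $1/\tau$. It stays in place with probability at least $1/2$, so its eigenvalues are nonnegative. This proves (a).

Let $u(x)$ be the mean number of cold visits before reaching $o$, starting from $x$ and counting time zero. Then $u(o)=0$. The first step equation for $u$ gives $\mathcal D(u)=I$, where $I=\sum_{\m}\mu(S,\m)u(S,\m)$. By Cauchy--Schwarz and Lemma~\ref{lem:poincare}, $I^2\le(Z/\zeta)\tau I$. Counting pairs of cold visits by the earlier visit, we get
\[
\E V(\varphi)^2\le\E V(1)^2\le2I\le2\tau Z/\zeta .
\]

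Finally, a cold fit is needed only for a forward proposal from level $S-1$. Since $P_1(\m)\ge r^pP_{t_{S-1}}(\m)\ge P_{t_{S-1}}(\m)/e$, Jensen's inequality gives $Z(t_{S-1})\le eZ^{t_{S-1}}$. Level $S-1$ thus has mass at most $e$, and a proposal made there is forward with probability $1/2$.
\end{proof}

\begin{remark}
The number $\tau$ depends only on $p$, $\Lambda$ and $\Delta$. Since $\pi(\full)\ge e^{-p\lambda}$, the mode jumping chain started at the full model is within $\varepsilon$ of $\pi$ in total variation after $\lceil\tau\{p\lambda/2+\log(1/\varepsilon)\}\rceil$ transitions. If the move is used with probability $a$ in a mixture with any $\pi$-reversible kernel, the mixture has spectral gap at least $a/\tau$.
\end{remark}

It remains to choose $\zeta$. The value $L(\full)$ is always admissible, and Theorem~\ref{thm:gap}(b) lets us test whether an admissible value can be halved. Let $h$ be the smallest odd integer with $h\ge2\log_2(3S/\delta)$. Let $\widehat V_\eta(\varphi)$ be the median of $h$ averages of $V(\varphi)$, each over $\lceil16\tau/\eta^2\rceil$ new independent tours.

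\begin{algorithm}[ht]
\SetAlgoLined
Fit the full model and set $\zeta=L(\full)$.\\
\While{$\zeta\ge2e^{-p\lambda}L(\full)$}{
Compute $\widehat V_{1/8}(1)$ with the current $\zeta$.\\
If it is at least $3/8$, leave the loop. Otherwise replace $\zeta$ by $\zeta/2$.
}
From one new collection of tours, compute $\hat z=\widehat V_{\varepsilon/16}(1)$ and $\hat a_j=\widehat V_{\varepsilon/16}(\ind(j\in\m))$ for all $j$.\\
Return $\widehat Z=\zeta\hat z$ and $\hat\pi_j=\hat a_j/\hat z$, with $0/0=0$.
\caption{Certified model selection.}\label{alg:cert}
\end{algorithm}

\begin{theorem}\label{thm:cert}
Let Conditions~\ref{cond:occam} and~\ref{cond:fits} hold, and let $\varepsilon,\delta\in(0,1/2]$. On an event of probability at least $1-\delta$, Algorithm~\ref{alg:cert} ends with $Z\le\zeta\le4Z$ and
\[
|\widehat Z/Z-1|\le\varepsilon,\qquad \max_j|\hat\pi_j-\pi(j\in\m)|\le\varepsilon .
\]
Given this event, the expected number of fits is at most
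\[
C\,\kappa\,S\,\tau\,(S+\varepsilon^{-2})\log(S/\delta),
\]
where $C$ is an absolute constant. The number of fits that must be exact obeys the same bound without the factor $\kappa S$.
\end{theorem}

\begin{proof}
Suppose that $z=Z/\zeta\le1$. By Theorem~\ref{thm:gap}(b) and Chebyshev's inequality, each average misses $z\pi(\varphi)$ by more than $\eta$ with probability at most $1/8$. The median does so with probability at most $2^h8^{-h/2}\le\delta/(3S)$. The loop runs at most $p\lambda/\log2$ times, so at most $3S$ medians are computed in total. With probability at least $1-\delta$, every median computed while $z\le1$ is therefore accurate. We work on this event.

Initially $z\le1$, and $\zeta$ is halved only when $z<1/2$. Hence $z\le1$ throughout. If the loop is left because the estimate is at least $3/8$, then $z\ge1/4$. If it ends because its condition fails, then $z>1/2$ by \eqref{eq:Zbounds}. It follows that $|\hat z/z-1|\le\varepsilon/4$ and $\hat z\ge3/16$, and so $|\hat\pi_j-\pi(j\in\m)|\le(\varepsilon/8)/\hat z\le\varepsilon$.

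The algorithm runs $O\{h\tau(S+\varepsilon^{-2})\}$ tours. Theorem~\ref{thm:gap}(c) bounds the expected cost of each tour that is begun with $z\le1$. Conditioning on an event of probability at least $1/2$ at most doubles this expectation.
\end{proof}

\begin{remark}
The algorithm never uses $\kappa$. On a difficult data set the tours are long, and the guarantee is unchanged. On the event of Theorem~\ref{thm:cert}, the estimated median probability model differs from the exact one only in covariates whose inclusion probability is within $\varepsilon$ of $1/2$. The posterior expected false discovery proportion of every nonempty selection is also known to within $\varepsilon$.
\end{remark}

\begin{remark}
For BIC, Condition~\ref{cond:fits} can be met by the device of \citet{lachmann}, who keep the largest likelihood from repeated runs of a stochastic optimiser. Suppose that one run reaches the log-likelihood tolerance $\Delta/t_s$ with probability at least $1/2$. When $L_s(\m)$ with $s<S$ is first needed, store the best of $\lceil p+\log_2(S/\delta)\rceil$ independent runs. If we imagine all these values drawn in advance, a union bound shows that the condition holds with probability at least $1-\delta$. These optimisation errors do not bias the target.
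\end{remark}

\subsection{A matching lower bound}

Consider a randomised procedure that knows $p$ and $\Lambda$ and learns about $L$ only from exact fits of models of its choice. Call it \emph{reliable} if, under Condition~\ref{cond:occam} alone, it returns all inclusion probabilities to within $1/5$ with probability at least $9/10$. Say that $L$ \emph{factorises} if
\begin{equation}\label{eq:product}
L(\m)=L(\full)\exp\Big(-\sum_{j\notin\m}f_j\Big),\qquad f_j\ge0 .
\end{equation}

\begin{theorem}\label{thm:lower}
For every reliable procedure, every $L$ of the form \eqref{eq:product} and every $N\ge0$,
\[
\PP(\text{the procedure stops after at most $N$ fits on }L)\le\frac1{10}+\frac{20N+1}{\kappa}.
\]
\end{theorem}

\begin{proof}
We hide a dominant mode at a random place. Measure $L$ in units of $L(\full)$, and let $t$ attain the maximum in \eqref{eq:kappa}. Put $x=e^{-\lambda t}$, $a_j=e^{-tf_j}$ and $z_j=x+(1-x)a_j$, so that $Z(t)=\prod_jz_j$. Draw a model $A$ by including each $j$ independently with probability $x(1-a_j)/z_j$. The probability of excluding $j$ is then $a_j/z_j$. Define the nondecreasing function
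\[
L^A(\m)=\max\big\{L(\m),\ 20Ze^{\lambda|A|}\ind(A\subseteq\m)\big\}.
\]

Its normalising constant lies between $20Z$ and $21Z$. The corresponding posterior is therefore a mixture that gives weight at least $20/21$ to $P_1(\,\cdot\mid A\subseteq\m)$. Its inclusion probabilities are at least $20/21$ on $A$ and at most $11/21$ off $A$. These bounds differ by more than $2/5$, so a given output is accurate for at most one $A$. Since $Z\ge\prod_j\max(e^{-\lambda},e^{-f_j})$, each value of $A$ has probability at most
\[
\prod_j\frac{\max(x,a_j)}{z_j}\le\frac{Z^t}{Z(t)}=\frac1\kappa .
\]

For a fixed model $\m$, Markov's inequality and independence give
\begin{align*}
\PP\{L^A(\m)\ne L(\m)\}
&\le\E\Big[\ind(A\subseteq\m)\Big\{\frac{20Ze^{\lambda|A|}}{L(\m)}\Big\}^t\Big]\\
&=(20Z)^t\prod_{j\in\m}\frac{a_j+(1-a_j)}{z_j}\prod_{j\notin\m}\frac{a_j/z_j}{a_j}
=\frac{(20Z)^t}{Z(t)}\le\frac{20}\kappa .
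\end{align*}

Run the procedure on $L$, independently of $A$, and suppose that it stops after at most $N$ fits. Outside an event of probability at most $(20N+1)/\kappa$, all its fits agree with $L^A$ and its output is inaccurate for $L^A$. The run on $L^A$ with the same random numbers is then identical, and it fails. Reliability bounds the probability of this by $1/10$.
\end{proof}

\begin{remark}
The bound applies even to a procedure that was designed for the given $L$ and only has to confirm its answer. Theorems~\ref{thm:cert} and~\ref{thm:lower} therefore determine the cost of a reliable answer at every factorising likelihood, up to a polynomial factor.
\end{remark}

\section{Examples}\label{sec:examples}

The index is always exponentially smaller than the number of models. For $0<t<1$, H\"older's inequality applied to $\sum_{\m}\{P_1(\m)L(\m)\}^t\,P_t(\m)P_1(\m)^{-t}$ gives
\[
\frac{Z(t)}{Z^t}\le\bigg[1+\Big\{\frac{1-e^{-\lambda t}}{(1-e^{-\lambda})^t}\Big\}^{1/(1-t)}\bigg]^{(1-t)p}.
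\]
The expression in braces is at most one and tends to zero with $t$. Hence $\kappa\le\varrho^p$ for some $\varrho<2$ that depends only on $\Lambda$. In the following examples $\kappa$ is far smaller.

\subsection{Example 1: Modes separated by deep valleys}

Let $L$ be nondecreasing, with $L(\m)=1$ if $\m$ contains one of the models $A_1,\dots,A_K$ and $L(\m)\le e^{-p\lambda}$ otherwise. By \eqref{eq:Zbounds},
\[
Z(t)\le e^{-p\lambda t}+\sum_{k=1}^Ke^{-\lambda t|A_k|}\le(K+1)Z^t .
\]
Thus $\kappa\le K+1$, regardless of the sizes and overlaps of the $A_k$. Algorithm~\ref{alg:cert} has a cost linear in $K$ and is given neither $K$ nor any of the modes.

For comparison, let $A_1$ and $A_2$ split the covariates into halves, and let $L=0$ on models that contain neither. A chain that adds, deletes or swaps one covariate can pass between the modes only through models of size at least $p-1$. These have posterior mass at most $pe^{-\lambda(p/2-1)}$. When $\Lambda=\sqrt n$, the spectral gap of such a chain is therefore $O(p\,n^{-(p-2)/4})$, whereas $\kappa\le3$.

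\subsection{Example 2: Orthogonal designs}

Consider BIC for Gaussian regression with known variance and centred orthogonal covariates. Then \eqref{eq:product} holds, with $2f_j$ equal to the squared $z$-statistic of covariate $j$. We have $\log\kappa=\max_t\sum_j\psi_t(f_j)$, where
\[
\psi_t(f)=\log\{e^{-\lambda t}+(1-e^{-\lambda t})e^{-tf}\}-t\log\{e^{-\lambda}+(1-e^{-\lambda})e^{-f}\}.
\]
Concavity of $x\mapsto x^t$ gives $\psi_t\ge0$. Put $a=\min(f,\lambda)$ and $b=\max(f,\lambda)$. The argument of the second logarithm is at least $e^{-a}$, so
\begin{equation}\label{eq:psi}
\psi_t(f)\le\log\{1+e^{-t(b-a)}(1-e^{-ta})\}\le\min\Big\{\log2,\ \frac a{e(b-a)}\Big\}.
\end{equation}
A covariate thus contributes little unless its evidence is comparable to the penalty.

Suppose now that there is no signal, that $q$ is fixed, and that $p\to\infty$ with $n>p$. The variables $2f_j$ are independent $\chi^2_1$, and $\lambda\sim\frac12\log n$. For fixed $f$, expansion gives $\lambda\psi_{1/\lambda}(f)\to f/e$. By \eqref{eq:psi}, $\lambda\max_t\psi_t(f)$ has the same limit and is at most $2f$. Dominated convergence and the law of large numbers yield
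\begin{equation}\label{eq:null}
\log\kappa=\{1+o_P(1)\}\,\frac p{e\log n}.
\end{equation}
By Theorems~\ref{thm:cert} and~\ref{thm:lower}, this is the exact exponential rate of the cost of a reliable answer, apart from polynomial factors. For $p=100$ and $n=10^6$, the leading term corresponds to $\kappa\approx14$.

\subsection{Example 3: Tall data with collinear covariates}

Consider independent responses from a canonical GLM with log-likelihood $\ell(\eta)=\sum_i\{y_i\eta_i-\Psi(\eta_i)\}$, where $\Psi''>0$ and $|\Psi'''|\le\Psi''$ on the real line. This covers logistic and Poisson regression, and Gaussian regression with unit variance. Let $\mathcal V_\m\subseteq\mathbb R^n$ be the span of the intercept and the covariates in $\m$. Assume that the true predictor $\eta^*$ lies in $\mathcal V_{\full}$, and use the inner product $\langle u,v\rangle=\sum_i\Psi''(\eta_i^*)u_iv_i$.

Call $\m$ \emph{true} if $\eta^*\in\mathcal V_\m$, and let $K$ be the number of true models that are minimal under inclusion. The design need not have full rank, so $K$ can be large. Fix $\alpha\in(0,1)$ and put $R=1000\{p\lambda+\log(2/\alpha)\}$.

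\begin{condition}\label{cond:sep}
If $\m$ is not true, the squared distance from $\eta^*$ to $\mathcal V_\m$ is at least $R$.
\end{condition}

\begin{condition}\label{cond:lev}
The model is Gaussian, or $\max_i|u_i|\le R^{-3/2}\|u\|$ for all $u\in\mathcal V_{\full}$.
\end{condition}

These are conditions for tall data. If a fixed design is replicated, the squared distances grow like $n$, the largest value of $u_i^2/\|u\|^2$ decreases like $1/n$, and $R$ grows like $\log n$.

\begin{theorem}\label{thm:glm}
Use BIC weights as in Proposition~\ref{prop:occam}(a), and let Conditions~\ref{cond:sep} and~\ref{cond:lev} hold. With probability at least $1-\alpha$ over the responses,
\[
\kappa\le1+eK\,(2K/\alpha)^4\exp(240\,p/\lambda).
\]
\end{theorem}

The proof is in Appendix~\ref{app:glm}. Here $\lambda\ge\frac12\log n$, and \eqref{eq:null} shows that the order $p/\log n$ in the exponent cannot be improved. The two conditions and the correctness of the GLM are used only to bound the running time. The guarantee of Theorem~\ref{thm:cert} holds without them.

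\section{Discussion}\label{sec:discussion}

A bounded Occam factor forces every important model to have a trail of supermodels that leads to the full model. Lemma~\ref{lem:paths} shows that these trails cannot all be narrow when the likelihood and the inclusion probability are tempered together. The number of tours needed for a given accuracy can therefore be fixed in advance, and the unknown difficulty of the posterior appears only in the running time.

This supplies, for a new sampler, the finite time guarantees that \citet{lachmann} asked for. It also assigns a precise role to subsampled optimisation. Rough fits can carry all of the exploration, with a tolerance that widens at hotter levels, while polynomially many exact fits determine the target.

The main open problem concerns structure that $\kappa$ does not see. If the covariates form many independent pairs of duplicated signals, $\kappa$ grows exponentially in the number of pairs, although swap moves handle this posterior well. It would be useful to have a certified sampler that learns such local structure during the run. Another question is how much a reliable procedure can gain from the gradients and dual bounds that a GLM fit provides.

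\appendix

\section{Limitations and a deferred proof}\label{app}

\subsection{Limitations}

The upper bounds concern Algorithms~\ref{alg:step} and~\ref{alg:cert}, and they give no rate for the original MJMCMC kernel. The polynomial factors and constants are large, so full enumeration is cheaper than Algorithm~\ref{alg:cert} for small and moderate $p$. We report no numerical experiments.

Theorem~\ref{thm:lower} concerns procedures that rely on Condition~\ref{cond:occam} alone. The alternatives $L^A$ need not come from a GLM, and a procedure that inspects the design may be much faster. The theorem does not assert that $\kappa$ fits are necessary when $L$ does not factorise. With BIC weights, the certificate refers to the BIC posterior and does not cover the error of that approximation.

\subsection{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

Define $\xi\in\mathcal V_{\full}$ by $\langle\xi,u\rangle=\sum_i\{y_i-\Psi'(\eta_i^*)\}u_i$ for all $u\in\mathcal V_{\full}$. Let $u\in\mathcal V_{\full}$ with $\|u\|^2\le R$. Then
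\[
\Big|\sum_i\{\Psi(\eta_i^*+u_i)-\Psi(\eta_i^*)-\Psi'(\eta_i^*)u_i\}-\tfrac12\|u\|^2\Big|\le\tfrac12 .
\]
Indeed, the left side vanishes in the Gaussian case. Otherwise $\max_i|u_i|\le1/R$ by Condition~\ref{cond:lev}, and $|\Psi'''|\le\Psi''$ bounds the Taylor remainder by $(e/6)\max_i|u_i|\,\|u\|^2$. Consequently
\begin{equation}\label{eq:quad}
\big|\ell(\eta^*+u)-\ell(\eta^*)-\langle\xi,u\rangle+\tfrac12\|u\|^2\big|\le\tfrac12,
\qquad \E e^{\langle\xi,u\rangle}\le e^{(\|u\|^2+1)/2}.
\end{equation}
For a unit vector $v$ and $0\le a\le\sqrt R$, this gives $\PP(\langle\xi,v\rangle>a)\le e^{(1-a^2)/2}$.

Let $\Pi$ be the orthogonal projection onto a subspace of $\mathcal V_{\full}$ of dimension at most $d$, where $d\ge1$. Its unit sphere has a $1/2$-net of at most $5^d$ points, and $\|\Pi\xi\|$ is at most twice the maximum of $\langle\xi,v\rangle$ over the net. Taking $a^2=5d+2x$ with $x\ge0$, we get
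\begin{equation}\label{eq:tail}
\PP\big(\tfrac12\|\Pi\xi\|^2>10d+4x\big)\le e^{-x}\qquad\text{if }5d+2x\le R .
\end{equation}

Apply \eqref{eq:tail} to $\mathcal V_{\full}$, with $d=2p$ and $x=\log(2/\alpha)$. Apply it also to the orthogonal complement of $\mathcal V_A$ in $\mathcal V_\m$, for every minimal true model $A$ and every $\m\supset A$ with $k=|\m\setminus A|\ge1$. In the latter case take
\[
d=k,\qquad x=k\log(ep/k)+k+\log(2K/\alpha).
\]
The restriction in \eqref{eq:tail} holds because $K\le2^p$. For given $A$ and $k$ there are at most $(ep/k)^k$ choices of $\m$, so the total failure probability is at most $\alpha$. Assume from now on that none of these bounds fails. In particular, $\|\xi\|^2\le R/16$.

On the sphere $\|u\|^2=R$, inequality \eqref{eq:quad} gives $\ell(\eta^*+u)-\ell(\eta^*)\le-R/4+1/2\le-p\lambda$. By concavity, the same bound holds outside the sphere. Condition~\ref{cond:sep} and \eqref{eq:Zbounds} then show that every model that is not true satisfies
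\[
L(\m)\le e^{-p\lambda}L(\full)\le Z .
\]
For a true model the likelihood is maximised inside the sphere. By \eqref{eq:quad}, $\log L(\m)-\ell(\eta^*)$ is within $1/2$ of $\frac12\|\Pi_\m\xi\|^2$, where $\Pi_\m$ projects onto $\mathcal V_\m$. Hence, for a minimal true model $A$ and $\m\supseteq A$ with $k=|\m\setminus A|$,
\[
\log\frac{L(\m)}{L(A)}\le18k\log(ep/k)+4\log(2K/\alpha)+1,
\]
where the first term is zero when $k=0$.

Every true model contains some minimal true model $A$, and $e^{-\lambda|A|}L(A)\le Z$. Therefore
\begin{equation}\label{eq:last}
\frac{Z(t)}{Z^t}\le1+e\,(2K/\alpha)^4\sum_A\E\exp\{18t\,k_A\log(ep/k_A)\},
\end{equation}
where $k_A$ is binomial with $p-|A|$ trials and success probability $e^{-\lambda t}$. Use the inequality $k\log(ep/k)\le ak+pe^{-a}$ with $a=\lambda t/36$. The logarithm of each expectation in \eqref{eq:last} is then at most
\[
18tp\,e^{-\lambda t/36}+pe^{-\lambda t}(e^{\lambda t^2/2}-1)
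\le\frac p\lambda\sup_{x\ge0}\Big(18xe^{-x/36}+\frac{x^2}2e^{-x/2}\Big)\le\frac{240\,p}\lambda .
\]
This holds for every $t\in[0,1]$, which proves the theorem. \qed

\end{document}
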